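\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the logarithm of the prolate matrix\\ with several arcs and several bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
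\maketitle

\begin{abstract}
Let $T_n$ be the compression of the indicator of a set $E$ to the trigonometric polynomials with frequencies in $nP$. When $E$ is an arc and $P$ is an interval, the eigenvalues of $T_n$ are those of the kernel of the unitary eigenvalue process on $E$, and many of them are exponentially small. We ask where the corresponding eigenvectors live. For $E$ a finite union of arcs and $P$ a finite union of intervals, we prove that $-\frac1n\log T_n$ differs by $o(1)$, in operator norm, from the quantization of a continuous function on phase space. Thus the entanglement Hamiltonian of a free fermion chain has a thermodynamic limit for a subsystem made of several intervals. The proof compares different subsequences through a maximum principle for matrices over a non-Archimedean field. We also show, in every dimension and for compact $P$ that need not be convex, that on wave packets near a $C^1$ point of $\partial E$ the operator $-\frac1n\log T_n$ is given to first order by the Casini--Huerta formula. Here the frequency of the packet is interior to $P$, and the line through it in the direction normal to $\partial E$ meets $\partial P$ in a set of length zero.
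\end{abstract}

\section{Introduction}

Let $\T=\R/2\pi\Z$, with normalized Lebesgue measure $m$, and let $\Lambda$ be a set of $N$ integers. The kernel $\sum_{k\in\Lambda}e^{ik(x-y)}$ defines a determinantal point process on $\T$. For $\Lambda=\{0,\dots,N-1\}$ its points are the eigenvalue angles of a Haar-distributed unitary matrix. By Weyl's formulas, any other $\Lambda$ corresponds to Haar measure weighted by the squared modulus of an irreducible character. The law of the number of points in a set $E$ is determined by the eigenvalues $p_j$ of the matrix $(\widehat{\one_E}(j-k))_{j,k\in\Lambda}$. For an arc and consecutive integers, this is the prolate matrix of D.~Slepian \cite{Sl}.

In that case L.~Kryvonos and E.~B.~Saff \cite{KS}, addressing a problem of E.~Meckes, found the asymptotics of $\#\{j:p_j>Ce^{-\lambda N}\}$, averaged in $\lambda$. Their answer involves the least logarithmic energy of a probability measure with prescribed mass on the arc. We ask what happens to the eigenvectors, that is, to the logarithm of the matrix itself. We are mainly interested in sets $\Lambda$ with macroscopic gaps, for which the log-gas description behind \cite{KS} is no longer available.

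We set up the notation in any dimension $d$. Let $P\subset\R^d$ and $E\subset\T^d$ be compact sets with nonempty interiors. We write $\|f\|$ and $\|f\|_E$ for the norms in $L^2(\T^d,m)$ and $L^2(E,m)$. Let $\Pi_n$ be the orthogonal projection onto
$$
\Hn=\Hn(P):=\operatorname{span}\{e^{ik\cdot x}:k\in nP\cap\Z^d\}.
$$
On $\Hn$ we put
$$
T_n:=\Pi_n\one_E\Pi_n,\qquad L_n:=-\frac1n\log T_n,
$$
and we extend $L_n$ by zero to $L^2(\T^d)$.

A sequence of unit vectors $f_n\in L^2(\T^d)$ is a \textit{packet} at $(x,\xi)\in\T^d\times\R^d$ if
$$
|f_n|^2dm\to\delta_x\qquad\text{and}\qquad\sum_k|\widehat f_n(k)|^2\delta_{k/n}\to\delta_\xi
$$
weakly. A \textit{window} $g=g_n$ is a packet at $(0,0)$. We put $g_{x,k}(y):=e^{ik\cdot(y-x)}g(y-x)$ and define the anti-Wick quantization of $a\in C_c(\T^d\times\R^d)$ by
$$
\Op^g_n(a)f:=\sum_{k\in\Z^d}\int a(x,k/n)\,\langle f,g_{x,k}\rangle\,g_{x,k}\,dm(x).
$$
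We write $\Op_n$ when $g$ is the Gaussian window $\gamma$, for which $\widehat\gamma(k)$ is a positive multiple of $e^{-|k|^2/(2n)}$. Our main result is the following.

\begin{theorem}\label{main}
Let $d=1$, let $P$ be a finite union of nondegenerate compact intervals, and let $E$ be a finite union of nondegenerate closed arcs. There is a continuous function $h=h_E\geq0$ on $\T\times\R$, positive exactly on $(\T\setminus E)\times\inte P$, such that
\begin{equation}\label{norm}
\|L_n-\Op_n(h)\|\to0,\qquad n\to\infty.
\end{equation}
The value $h(x,\xi)$ is the supremum of the $\lambda>0$ for which some packet $f_n\in\Hn$ at $(x,\xi)$ satisfies $\|f_n\|_E^2\leq e^{-\lambda n}$ for all large $n$, with $\sup\emptyset=0$.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}:

i) if $f_n$ are unit eigenvectors of $T_n$ with eigenvalues $e^{-\lambda n+o(n)}$, then $\|\Op_n(a)f_n\|\to0$ for every $a\in C_c(\T\times\R)$ whose support misses the level set $\{h=\lambda\}$;

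ii) for fixed $l\in\Z$ and $j/n\to\xi$, the entry $(L_n)_{j+l,j}$ tends to $\int h(x,\xi)e^{-ilx}dm(x)$, and the block of $L_n$ joining two different components of $P$ tends to zero in norm;

iii) if $E\neq\T$ and $E'$ is the closure of $\T\setminus E$, then $\frac1n\log(T_n^{-1}-1)$, extended by zero, equals $\Op_n(h_E-h_{E'})+o(1)$ in norm.
\end{corollary}

\noindent\textbf{Remark.} The matrix $\log(T_n^{-1}-1)$ is the one-particle entanglement Hamiltonian of free lattice fermions with Fermi sea $E$, for the subsystem $nP\cap\Z^d$. For $P=[0,1]$ and $E=[-\theta/2,\theta/2]$, V.~Eisler and I.~Peschel \cite{EP} computed its limiting entries from Slepian's commuting tridiagonal matrix and eigenvalue asymptotics. Written as a symbol, their result is, for $x\notin E$,
$$
h(x,\xi)=\int_\alpha^\beta\sqrt{\frac{s-\alpha}{(\beta-s)(1-s^2)}}\,ds,\qquad \beta=\cos\frac\theta2,\quad \alpha=\beta-4\xi(1-\xi)(\beta-\cos x).
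$$
The level curves of this function are $|2\xi-1|=\sqrt{(\alpha-\cos x)/(\beta-\cos x)}$. The right side is the density with respect to $m$, off the arc, of the minimizing measure in \cite[Theorem 1.4]{KS}. The level sets of $h$ are therefore what replaces these measures when there are several bands.

\medskip

We have no closed formula for $h$ in general. Its slope at $\partial E$ is explicit, however, and this part of the answer holds in every dimension.

\begin{theorem}\label{CH}
Let $d\geq1$. Suppose that near $x_0\in\partial E$ the set $E$ is one side of a $C^1$ hypersurface, with outer unit normal $v$ at $x_0$. Let $\xi\in\inte P$, assume that the line $\xi+\R v$ meets $\partial P$ in a set of length zero, and put
$$
\kappa:=\int_{\{s\in\R:\ \xi+sv\notin P\}}\frac{ds}{s^2}.
$$
For each $\eta>0$ there is $t_0>0$ such that, for $0<t<t_0$, every packet $f_n$ at $(x_0+tv,\xi)$ satisfies
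$$
\limsup_{n\to\infty}\Big\|L_nf_n-\frac{2\pi t}{\kappa}f_n\Big\|\leq\eta t.
$$
In particular, in the setting of Theorem \ref{main}, if $[a_i,b_i]$ are the components of $P$, then
\begin{equation}\label{slope}
\lim_{t\downarrow0}\frac{h(x_0+tv,\xi)}{t}=2\pi\bigg[\sum_i\Big(\frac1{\xi-a_i}-\frac1{\xi-b_i}\Big)\bigg]^{-1}.
\end{equation}
\end{theorem}

For $d\geq2$ we do not prove that a limiting symbol exists, and Theorem \ref{CH} does not need one.

The main difficulty in Theorem \ref{main} is convergence along the whole sequence. For convex $P$ one has $\mathcal H_n\mathcal H_{n'}\subset\mathcal H_{n+n'}$, so powers of a polynomial that is small on $E$ give such polynomials at larger scales. With several bands the frequencies of a product fall into the gaps. We use the following comparison instead, which is of independent interest.

Let $d=1$ and $\lambda>0$, and let $J=(J_1,\dots,J_r)$ be nondegenerate compact intervals. For a column $f=(f_1,\dots,f_r)^T$ with $f_i\in\Hn(J_i)$, put
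$$
\|f\|_n^2:=\sum_i\|f_i\|^2+e^{\lambda n}\Big\|\sum_if_i\Big\|_E^2,\qquad U^J_n(x):=\frac1n\log\max_{\|f\|_n\leq1}|f_1(x)|.
$$

\begin{theorem}\label{comp}
Let $E$ be a finite union of nondegenerate closed arcs. If $J_i\subset\inte J_i'$ for $i=1,\dots,r$, then
$$
\limsup_{n\to\infty}U_n^J(x)\leq\liminf_{n\to\infty}U_n^{J'}(x),\qquad x\in\T.
$$
\end{theorem}

The proof places between the two sides the value of an obstacle problem that does not involve $n$. This also gives a description of $h$ that does not involve $n$; see the end of Section \ref{ext}.

The closest mathematical work known to us is that of S.~Finski \cite{Fi}. He proved that the normalized logarithm of a Berezin--Toeplitz operator with nonnegative symbol is asymptotically a Berezin--Toeplitz operator. He also found the logarithmic distribution of the small eigenvalues of ordinary Toeplitz matrices, which is the case of one band. The spaces in \cite{Fi} consist of sections of powers of a line bundle, so they have the multiplicative structure that is missing here.

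The right side of (\ref{slope}) is the local inverse temperature found by H.~Casini and M.~Huerta \cite{CH} for the massless Dirac field on several intervals. V.~Eisler, E.~Tonni and I.~Peschel recovered it from the lattice, analytically for one interval \cite{ETP1} and numerically for two \cite{ETP2}. In higher dimensions, B.~Swingle \cite{Sw} proposed treating each point of the Fermi surface as a one-dimensional chiral fermion, and Theorem \ref{CH} is a rigorous form of this picture for the operator. Direction-dependent local temperatures appear in \cite{ABCH}, and a ball in the continuous Fermi gas was studied through commuting operators in \cite{Ei}.

In Section \ref{asym} we deduce Theorem \ref{main} and its corollary from Theorem \ref{comp}, which is proved in Section \ref{ext}. Theorem \ref{CH} is proved in Section \ref{bdry}.

\section{Asymptotics for $L_n$}\label{asym}

We call a quantity \textit{exponentially small} if it is $O(e^{-cn})$ for some $c>0$, and we write $D=-i\nabla$.

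We use two classical consequences of Markov's inequality on an arc and the Bernstein--Walsh lemma (for the latter see \cite[Chapter III]{ST}). Let $E$ be a finite union of nondegenerate arcs, fix $A>0$, and let $f$ be a trigonometric polynomial of degree at most $An$. First,
\begin{equation}\label{R1}
\|f\|\leq e^{Cn}\|f\|_E.
\end{equation}
Second, for each $\eta>0$ there are $\ve\in(0,1)$ and $n_0$ such that
\begin{equation}\label{R2}
|f(y)|\leq e^{\eta n}\|f\|_E\qquad\text{for }y\in\C,\ \dist(y,E)\leq\ve,\ n\geq n_0.
\end{equation}
Applying (\ref{R1}) in each variable on a cube contained in $E$ shows that $\sup_n\|L_n\|<\infty$ in every dimension. From (\ref{R2}) and Parseval's identity we also get, for each $\eta>0$ and suitable $\ve$ and $n_0$,
\begin{equation}\label{shift}
\|f(\cdot+w)\|_n\leq e^{\eta n}\|f\|_n\qquad\text{for }w\in\C,\ |w|\leq\ve,\ n\geq n_0,
\end{equation}
for the columns $f$ in the definition of $U_n^J$.

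The next two lemmas hold for all $d$. The first is standard, but we need it for arbitrary windows.

\begin{lemma}\label{calc}
Let $g$ be a window, $a,b\in C_c(\T^d\times\R^d)$, $c\in C_c(\R^d)$ and $l\in\Z^d$. Then $\|\Op_n^g(a)\|\leq\sup|a|$ and, up to $o(1)$ in norm,
$$
\Op^g_n(a)=\Op_n(a),\qquad \Op_n(a)\Op_n(b)=\Op_n(ab),\qquad \Op_n(e^{il\cdot x}c(\xi))=e^{il\cdot x}c(D/n).
$$
If $f_n$ is a packet at $p$, then $\|\Op_n(a)f_n-a(p)f_n\|\to0$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{coef}
\langle f,g_{x,k}\rangle=\sum_j\widehat f(j)\,\overline{\widehat g(j-k)}\,e^{ij\cdot x}.
\end{equation}
Hence $\sum_k\int|\langle f,g_{x,k}\rangle|^2dm(x)=\|f\|^2$, which gives the norm bound. For $a=e^{il\cdot x}c(\xi)$, the operator $\Op_n^g(a)$ sends $e^{ij\cdot x}$ to $w_je^{i(j+l)\cdot x}$, where
$$
w_j=\sum_sc\big((j-s)/n\big)\,\overline{\widehat g(s)}\,\widehat g(s+l).
$$
By the Cauchy--Schwarz inequality, the terms with $|s|>\ve n$ contribute $o(1)$ for every $\ve>0$. Also $\sum_s\overline{\widehat g(s)}\widehat g(s+l)=\int|g|^2e^{-il\cdot x}dm\to1$. Thus $w_j=c(j/n)+o(1)$ uniformly in $j$. All the assertions follow for linear combinations of such symbols, and then in general by uniform approximation.
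\end{proof}

We say that a bounded sequence of operators $X_n$ \textit{vanishes at} $p\in\T^d\times\R^d$ if $p$ has an open neighborhood $W$ such that $\|X_n\Op_n(a)\|\to0$ for all $a\in C_c(W)$. In that case $\|X_nf_n\|\to0$ for every packet at $p$. If $X_n$ vanishes at every point of $\supp a$, a partition of unity gives $\|X_n\Op_n(a)\|\to0$.

For $\lambda>0$, let $S_n(\lambda)$ be the spectral projection of $L_n$ for $[\lambda,\infty)$. By the spectral theorem,
\begin{equation}\label{spec}
\|(1-S_n(\lambda))f\|\leq e^{\lambda n/2}\|f\|_E,\qquad f\in\Hn.
\end{equation}

\begin{lemma}\label{crit}
Let $g$ be a window and $\lambda>0$.

i) Suppose that $S_n(\lambda)$ does not vanish at $p$. Then along a subsequence there are unit vectors $f_n\in\Hn$ and points $(x_n,k_n/n)\to p$ with
$$
\|f_n\|_E\leq e^{-\lambda n/2},\qquad |\langle f_n,g_{x_n,k_n}\rangle|\geq n^{-d-1}.
$$

ii) Suppose that $\lambda'>\lambda$ and that $\|(1-\Pi_n)g_{x,k}\|+\|g_{x,k}\|_E\leq e^{-\lambda'n/2+o(n)}$ uniformly for $(x,k/n)$ in a neighborhood of $p$. Then $1-S_n(\lambda)$ vanishes at $p$.
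\end{lemma}

\begin{proof}
For every operator $X$,
$$
\|X\Op_n^g(a)\|\leq C_an^d\sup\{\|Xg_{x,k}\|:(x,k/n)\in\supp a\}.
$$
In case i) we therefore have $\|S_n(\lambda)g_{x_n,k_n}\|\geq n^{-d-1}$ along a subsequence, for some $(x_n,k_n/n)\to p$. Take for $f_n$ the normalization of $S_n(\lambda)g_{x_n,k_n}$. In case ii), inequality (\ref{spec}) applied to $\Pi_ng_{x,k}$ shows that $\|(1-S_n(\lambda))g_{x,k}\|$ is exponentially small, uniformly near $p$.
\end{proof}

For the rest of this section we make the assumptions of Theorem \ref{main}. The Gaussian window satisfies
\begin{equation}\label{gauss}
|\gamma(y)|\leq Cn^{1/4}e^{-ny^2/2}\quad(|y|\leq\pi),\qquad 0<\widehat\gamma(k)\leq e^{-k^2/(2n)}.
\end{equation}
The following definition adapts the microsupport of analytic semiclassical analysis \cite{Ma}.

\begin{definition}
A sequence $f_n\in\Hn$, indexed by an infinite set of integers, is \textit{$\lambda$-admissible} if $\|f_n\|\leq e^{o(n)}$ and $\|f_n\|_E\leq e^{-\lambda n/2+o(n)}$. It \textit{charges} $p$ if $|\langle f_n,\gamma_{x_n,k_n}\rangle|\geq e^{-o(n)}$ for some $(x_n,k_n/n)\to p$.

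Let $h^+(p)$ be the supremum of the $\lambda>0$ for which some $\lambda$-admissible sequence charges $p$, with $\sup\emptyset=0$. Define $h^-(p)\leq h^+(p)$ in the same way, allowing only sequences indexed by all large $n$.
\end{definition}

The function $h^+$ is bounded, by (\ref{R1}), and upper semicontinuous, by a diagonal argument. In the next two lemmas the index set is left unchanged.

\begin{lemma}\label{cut}
Let $f_n$ be $\lambda$-admissible and charge $(x,\xi)$. Let $Z\subset\R\setminus\{\xi\}$ be finite and let $0<\lambda'<\lambda$. Then there are $\delta>0$ and a $\lambda'$-admissible sequence that charges $(x,\xi)$ and has no frequency $k$ with $\dist(k/n,Z)<\delta$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ with $3\rho<\dist(\xi,Z)$, and $A\geq1$ such that $P$, $Z$ and $[\xi-2\rho,\xi+2\rho]$ lie in $(-A,A)$. Consider the Landau polynomials
$$
q_N(s)=c_N\int_{\xi-2\rho}^{\xi+2\rho}\Big(1-\frac{(s-t)^2}{4A^2}\Big)^Ndt,\qquad c_N^{-1}=\int_{-2A}^{2A}\Big(1-\frac{t^2}{4A^2}\Big)^Ndt.
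$$
We have $0\leq q_N\leq1$ on $[-A,A]$ and $q_N=1+O(e^{-cN})$ on $[\xi-\rho,\xi+\rho]$. Moreover, $q_N=O(e^{-cN})$ on disjoint closed complex discs of a small radius $\rho'$ centered at the points of $Z$.

Let $N=\lfloor\tau n/2\rfloor$, where $\tau\in(0,1)$ will be chosen below, and let $\delta<\rho'/2$. Let $r_n$ be the Lagrange interpolant of $q_N$ at the points $k/n$ with $\dist(k/n,Z)<\delta$. If $\omega$ is the monic polynomial with these zeros, Hermite's formula reads
$$
r_n(s)=\frac1{2\pi i}\oint\frac{\omega(t)-\omega(s)}{(t-s)\,\omega(t)}\,q_N(t)\,dt,
$$
with the integral over the boundaries of the discs. Hence $|r_n|\leq C^{1+\delta n}e^{-cN}$ on $[-A,A]$, with $C$ independent of $\delta$. If $\delta$ is small in terms of $\tau$, then $r_n$ is exponentially small there, and $p_n:=q_N-r_n$ has degree at most $\tau n$ for large $n$.

Put $\widetilde f_n=p_n(D/n)f_n\in\Hn$. The unwanted frequencies are absent, and $\|\widetilde f_n\|\leq2\|f_n\|$. By (\ref{coef}) and (\ref{gauss}), the number $\langle\widetilde f_n-f_n,\gamma_{x_n,k_n}\rangle$ is exponentially small, so $\widetilde f_n$ charges $(x,\xi)$.

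Since $|p_n|\leq2$ on $[-1,1]$, its coefficients are at most $2\cdot3^{\tau n}$ in modulus. With $\eta$ and $\ve$ as in (\ref{R2}), Cauchy's estimates give $|(D/n)^jf_n|\leq\ve^{-j}e^{\eta n}\|f_n\|_E$ on $E$ for $j\leq n$. Therefore
$$
\|\widetilde f_n\|_E\leq2(n+1)(3/\ve)^{\tau n}e^{\eta n}\|f_n\|_E.
$$
It remains to choose $\eta$, then $\tau$, and then $\delta$ small enough.
\end{proof}

\begin{lemma}\label{loc}
Let $f_n$ be $\lambda$-admissible and charge $p$. Then there is a packet $\phi_n$ at $p$ with $\|\phi_n\|_E\leq e^{-\lambda n/2+o(n)}$, whose frequencies lie within $o(n)$ of those of $f_n$.
\end{lemma}

\begin{proof}
Choose $\ve_n\to0$ with $\ve_n\geq n^{-1/2}$, $\|f_n\|\leq e^{\ve_nn}$ and $|\langle f_n,\gamma_{x_n,k_n}\rangle|\geq e^{-\ve_nn}$. Put $s=\ve_n^{1/4}$, $M=\lceil sn\rceil$ and $\widetilde\gamma=\gamma\one_{[-s,s]}$, so that $\|\gamma-\widetilde\gamma\|\leq e^{-cs^2n}$ for large $n$. Let
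$$
G_n(y)=\langle f_n,\widetilde\gamma_{y,k_n}\rangle\,\cos^{2M}\frac{y-x_n}2.
$$
By (\ref{coef}), its frequencies lie within $M$ of those of $f_n$. Since $|G_n(x_n)|\geq\frac12e^{-\ve_nn}$ and there are $O(n)$ frequencies, $\|G_n\|\geq e^{-2\ve_nn}$.

For $\dist(y,x_n)\geq s$ we have $|G_n(y)|\leq e^{\ve_nn-cs^3n}$. The part of $G_n$ with frequencies $|j-k_n|>2M$ has norm at most
$$
\|f_n\|\sup_{|l|>M}|\widehat{\widetilde\gamma}(l)|\leq2e^{\ve_nn-cs^2n}.
$$
As $s^3/\ve_n\to\infty$, the sequence $\phi_n=G_n/\|G_n\|$ is a packet at $p$. Finally, on $E$ the function $|G_n|$ is bounded by the maximum of $|f_n|$ over the $s$-neighborhood of $E$. By (\ref{R2}) this maximum is at most $e^{-\lambda n/2+o(n)}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textbf{Step 1.} We have $h^+(x,\xi)=0$ if $x\in E$ or $\xi\notin\inte P$.

Let $f_n$ be $\lambda$-admissible with $\lambda>0$, let $k_n/n\to\xi$, and put $u_n(y)=\langle f_n,\gamma_{y,k_n}\rangle$. By (\ref{R2}) and (\ref{gauss}), $u_n$ is exponentially small on a neighborhood of $E$. By (\ref{coef}), it is exponentially small everywhere if $\xi\notin P$.

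Now let $\xi$ be the right endpoint of a component of $P$; left endpoints are symmetric. The coefficients $\widehat u_n(j)$ with $j>n\xi$ lie beyond a gap of $P$, so their total contribution is exponentially small. The function
$$
\sum_{j\leq n\xi}\widehat u_n(j)z^{j-\lfloor n\xi\rfloor}
$$
is holomorphic in $|z|>1$ and at $\infty$. It is at most $e^{o(n)}$ on the unit circle and exponentially small on $E$. By the two-constants theorem it is at most $e^{-cn}$ on $|z|=e$. Thus $|\widehat u_n(j)|\leq e^{-cn/2}$ for $0\leq n\xi-j\leq cn/2$. The remaining coefficients are exponentially small by (\ref{gauss}). Hence $f_n$ charges no point $(x,\xi)$.

\medskip
\textbf{Step 2.} We have $h^+=h^-$.

Let $0<\lambda<h^+(x,\xi)$, so that $\xi\in\inte P$. Take $\rho>0$ with $[\xi-\rho,\xi+\rho]\subset\inte P$, and put $Z=\partial P\cup\{\xi\pm\rho\}$. For small $\delta>0$, let $J_1,\dots,J_r$ be the components of $\{s\in P:\dist(s,Z)\geq\delta\}$, with $\xi\in\inte J_1$. Let $J_i'\supset J_i$ be the components obtained with $\delta/2$ in place of $\delta$.

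If $\delta$ is small enough, Lemma \ref{cut} gives a $\lambda$-admissible sequence $f_n=\sum_if_{n,i}$ that charges $(x,\xi)$, with $f_{n,i}\in\Hn(J_i)$. By orthogonality, the column $(f_{n,i})_i$ has $\|\cdot\|_n$-norm at most $e^{o(n)}$. By (\ref{coef}) and (\ref{gauss}), the sequence $f_{n,1}$ alone charges $(x,\xi)$. For every $\ve>0$, the maximum of $|f_{n,1}|$ on $[x-\ve,x+\ve]$ is therefore at least $e^{-o(n)}$. In view of (\ref{shift}),
$$
\limsup_{n\to\infty}U_n^J(x)\geq0.
$$

Theorem \ref{comp} now gives $\liminf U_n^{J'}(x)\geq0$. Hence there is a $\lambda$-admissible sequence $f_n'=\sum_if'_{n,i}$, indexed by \textit{all} large $n$, with $f'_{n,i}\in\Hn(J_i')$ and $|f'_{n,1}(x)|\geq e^{-o(n)}$. By (\ref{coef}),
$$
\sum_k\langle f'_{n,1},\gamma_{x,k}\rangle=\gamma(0)f'_{n,1}(x),\qquad\text{and}\quad\gamma(0)\geq1.
$$
The terms with $\dist(k/n,J_1')>\delta/4$ have an exponentially small sum. So one of the $O(n)$ other terms, say $k=k_n$, has modulus at least $e^{-o(n)}$. For this $k_n$ the contributions of the $f'_{n,i}$ with $i\geq2$ are exponentially small. Thus
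$$
|\langle f_n',\gamma_{x,k_n}\rangle|\geq e^{-o(n)},\qquad|k_n/n-\xi|\leq\rho.
$$
Letting $\rho$ tend to zero slowly enough with $n$, we obtain $h^-(x,\xi)\geq\lambda$. From now on $h:=h^+=h^-$.

\medskip
\textbf{Step 3.} For $\lambda>0$, the sequence $S_n(\lambda)$ vanishes where $h<\lambda$, and $1-S_n(\lambda)$ vanishes where $h>\lambda$.

The first assertion is Lemma \ref{crit} i) with $g=\gamma$. For the second, let $p=(x,\xi)$ and $\lambda<\lambda'<\lambda''<h^-(p)$. Apply Lemma \ref{cut} with $Z=\partial P$, and then Lemma \ref{loc}. We get a packet $\phi_n\in\Hn$ at $p$, defined for all large $n$, with $\|\phi_n\|_E\leq e^{-\lambda''n/2+o(n)}$. Its frequencies stay at distance at least $\delta n/2$ from the complement of $nP$.

Take $k_n/n\to\xi$ and use the window $g(y)=e^{-ik_ny}\phi_n(y+x)$. Up to a unimodular constant,
$$
g_{x',k}(y)=e^{i(k-k_n)y}\phi_n(y+x-x').
$$
For $(x',k/n)$ in a small fixed neighborhood of $p$ and large $n$, this function lies in $\Hn$, and $\|g_{x',k}\|_E\leq e^{-\lambda'n/2}$ by (\ref{R2}). Lemma \ref{crit} ii) applies.

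\medskip
\textbf{Step 4.} Properties of $h$.

The sequences $S_n(\lambda)$ and $1-S_n(\lambda)$ cannot both vanish at one point, as one sees by applying them to a packet. Hence $h\geq\lambda$ on the open set where $1-S_n(\lambda)$ vanishes. This set contains $\{h>\lambda\}$. Thus $h$ is lower semicontinuous, and so continuous.

If $x\notin E$ and $\xi\in\inte P$, then Lemma \ref{crit} ii) applies with $g=\gamma$ and a small $\lambda>0$, so $h(x,\xi)>0$.

For $0<\lambda<h(p)$, Step 3 produced a packet in $\Hn$ at $p$ with $\|\phi_n\|_E^2\leq e^{-\lambda n}$. Conversely, suppose that such a packet exists and let $0<\lambda'<\lambda$. By (\ref{spec}), $S_n(\lambda')$ does not vanish at $p$, so $h(p)\geq\lambda'$. This proves the stated description of $h$.

\medskip
\textbf{Step 5.} Proof of (\ref{norm}).

Fix $\delta>0$. Let $Q_j$ be the spectral projection of $L_n$ for $[j\delta,(j+1)\delta)$, where $0\leq j\leq\sup_n\|L_n\|/\delta$. By Step 3, $Q_j$ vanishes wherever $|h-j\delta|\geq2\delta$.

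Let $\chi=\chi(\xi)\in C_c(\R)$ take values in $[0,1]$ and equal $1$ on $P$. Then $h=\chi h$ and $L_n=L_n\Op_n(\chi)+o(1)$. Consequently
$$
\Big\|\Op_n(h)-L_n-\sum_jQ_j\Op_n\big(\chi\cdot(h-j\delta)\big)\Big\|\leq\delta+o(1).
$$
Choose a continuous function $\vartheta$ with $|\vartheta|\leq2\delta$, with $\vartheta(s)=s$ for $|s|\leq2\delta$, and with $\vartheta(s)=0$ for $|s|\geq3\delta$. At a cost of $o(1)$ we may replace $\chi\cdot(h-j\delta)$ in the sum by $b_j=\chi\,\vartheta(h-j\delta)$. The ranges of the $Q_j$ are orthogonal. So, uniformly for $\|f\|=1$, Lemma \ref{calc} gives
$$
\Big\|\sum_jQ_j\Op_n(b_j)f\Big\|^2\leq\sum_j\|\Op_n(b_j)f\|^2\leq\sup\sum_jb_j^2+o(1)\leq24\delta^2+o(1).
$$
Hence $\limsup\|\Op_n(h)-L_n\|\leq6\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For i), write $a=b\cdot(h-\lambda)$ with $b\in C_c$. Then $\Op_n(a)=\Op_n(b)(L_n-\lambda)+o(1)$, and $\|(L_n-\lambda)f_n\|\to0$. The first part of ii) follows from (\ref{norm}) and Lemma \ref{calc}, on approximating $h$ uniformly by sums of symbols $e^{ilx}c(\xi)$. For the second part, note that $c(D/n)L_nc'(D/n)=\Op_n(chc')+o(1)$, and take $c,c'$ with disjoint supports, equal to $1$ on the two components. Finally, iii) holds because $1-T_n$ is the matrix associated with $E'$.
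\end{proof}

\section{Solution to the extremal problem}\label{ext}

In this section we put $z=e^{ix}$, regard trigonometric polynomials as Laurent polynomials on $\C^*=\C\setminus\{0\}$, and regard $E$ as a subset of the unit circle $\mathbb S^1$. We write $e_1,\dots,e_r$ for the coordinate rows, and put
$$
\sigma=(1,\dots,1),\qquad w_i(z)=\max_{s\in J_i}|z|^s.
$$

By a \textit{field} we mean a complete non-Archimedean valued field $(K,|\cdot|_0)$ that contains $\C$, with $|c|_0=1$ for all $c\in\C^*$. For a matrix $X$ over $K$, let $|X|_0$ be the largest absolute value of an entry. Let $X^{(k)}$ be the $k$-th exterior power of $X$, that is, the matrix of its $k\times k$ minors. Then
$$
|XY|_0\leq|X|_0|Y|_0,\qquad (XY)^{(k)}=X^{(k)}Y^{(k)},\qquad |X^{(k)}|_0\leq|X|_0^k.
$$
Bars without a subscript denote Hilbert space norms over $\C$.

\begin{definition}\label{sub}
Let $\Omega\subset\C$ be open. A map $F:\Omega\to GL_r(K)$ is \textit{subharmonic} if

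a) for each $z_0\in\Omega$, both $|F(z_0)^{-1}F(z)|_0$ and $|F(z)^{-1}F(z_0)|_0$ tend to $1$ as $z\to z_0$;

b) for $1\leq k\leq r$ and each nonzero row $\omega$ over $K$, the function $\log|\omega F(z)^{(k)}|_0$ is subharmonic in $\Omega$.
\end{definition}

We relate the following two problems.

\medskip
\textbf{Problem I.} Find $U_n^J(z)$, the maximum of $\frac1n\log|f_1(z)|$ subject to $\|f\|_n\leq1$.

\medskip
\textbf{Problem II.} Find $V^J(z)$, the supremum of $\log|e_1F(z)|_0$ over all fields $K$ and all subharmonic maps $F:\C^*\to GL_r(K)$ such that
\begin{equation}\label{obst}
|e_iF|_0\leq w_i\ \text{ on }\C^*\quad(1\leq i\leq r),\qquad\quad|\sigma F|_0\leq e^{-\lambda/2}\ \text{ on }E.
\end{equation}

\medskip
For $r=1$ and $J_1=[0,1]$, Problem II is the obstacle problem for the external field $-\frac\lambda2\one_E$ on the circle. This is the Lagrangian form of the constrained energy problem of \cite{KS}. We shall prove that, when $J_i\subset\inte J'_i$ for all $i$,
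\begin{equation}\label{sandwich}
\limsup_{n\to\infty}U_n^J(z)\leq V^J(z)\leq\liminf_{n\to\infty}U_n^{J'}(z),\qquad z\in\C^*.
\end{equation}

The argument is guided by two known facts. Rescaled symmetric spaces converge to Euclidean buildings \cite{KL}, and the distance between two harmonic maps into a building is subharmonic \cite{GS}. Such maps were applied to WKB asymptotics in \cite{KNPS}. We shall need only some matrix algebra.

\subsection{Auxiliary results}

We use three standard facts about valued fields.

\medskip
(F1) Let $\U$ be a nonprincipal ultrafilter on $\mathbb N$. For a complex sequence $c=(c_n)$, put $|c|_0=\lim_\U|c_n|^{1/n}$. The sequences with $|c|_0<\infty$, modulo those with $|c|_0=0$, form a field $K_\U$. This is Robinson's asymptotic field \cite{LR}. It is complete, being an ultralimit of metric spaces \cite[Chapter I.5]{BH}.

(F2) Any two fields $K,K'$ embed isometrically over $\C$ into a third. Indeed, the completed tensor product $K\widehat\otimes_\C K'$ is a nonzero Banach ring, so it carries a bounded multiplicative seminorm \cite[Theorem 1.2.1]{Be}. One takes the completed residue field of this seminorm.

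(F3) For every $t\in(0,1)$, a finite-dimensional ultrametric normed space over $K$ has a basis $(c_j)$ such that $\|\sum a_jc_j\|\geq t\max_j|a_j|_0\|c_j\|$ for all $a_j\in K$ \cite[Section 1]{BE}.

\begin{lemma}\label{base}
A subharmonic map over $K$ remains subharmonic over any larger field $K'$.
\end{lemma}

\begin{proof}
Let $\omega$ be a nonzero row over $K'$. Apply (F3) to the $K$-span of its entries, and write $\omega=\sum c_j\omega_j$ with rows $\omega_j$ over $K$. Then $\log|\omega F^{(k)}|_0$ differs by at most $\log(1/t)$ from the subharmonic function $\max_j(\log|c_j|_0+\log|\omega_jF^{(k)}|_0)$. Let $t\to1$.
\end{proof}

\begin{lemma}\label{prod}
If $F,G:\Omega\to GL_r(K)$ satisfy condition a) of Definition \ref{sub}, then the function $u=\log|G^TF|_0$ is continuous. If $F$ and $G$ are subharmonic, then so is $u$.
\end{lemma}

\begin{proof}
Fix $z_0\in\Omega$. Gaussian elimination, always with a largest entry as the pivot, gives matrices $A,B$ with $|A^{\pm1}|_0=|B^{\pm1}|_0=1$ and
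$$
B^TG(z_0)^TF(z_0)A=\Delta=\diag(d_1,\dots,d_r),\qquad|d_1|_0\geq\dots\geq|d_r|_0.
$$
Put $X(z)=(F(z_0)A)^{-1}F(z)$ and $Y(z)=(G(z_0)B)^{-1}G(z)$. Then $G^TF=Y^T\Delta X$. Since $|X^{\pm1}|_0$ and $|Y^{\pm1}|_0$ tend to $1$ as $z\to z_0$, the function $u$ is continuous at $z_0$, and $u(z_0)=\log|d_1|_0$.

Let $k$ be the number of indices $j$ with $|d_j|_0=|d_1|_0$. For a $k$-element set $\alpha\subset\{1,\dots,r\}$, let $d_\alpha=\prod_{j\in\alpha}d_j$, and let $x_\alpha,y_\alpha$ be the corresponding rows of $X^{(k)},Y^{(k)}$. Then
$$
(G^TF)^{(k)}=\sum_\alpha d_\alpha\,y_\alpha^Tx_\alpha.
$$
All the numbers $|x_\alpha|_0$ and $|y_\alpha|_0$ equal $1$ at $z_0$ and tend to $1$ as $z\to z_0$. Moreover, $|d_\alpha|_0$ is strictly largest for $\alpha_0=\{1,\dots,k\}$. By the ultrametric inequality, this single term determines the norm of the sum near $z_0$. Hence, near $z_0$,
$$
ku\geq\log|(G^TF)^{(k)}|_0=ku(z_0)+\log|x_{\alpha_0}|_0+\log|y_{\alpha_0}|_0.
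$$
By condition b) the right side is subharmonic, and it equals $ku(z_0)$ at $z_0$. So $u$ satisfies the sub-mean value inequality on small circles about $z_0$.
\end{proof}

\subsection{Proof of Theorem \ref{comp}}

\begin{proof}
We prove (\ref{sandwich}). Let $\mathcal A_n$ be the Hilbert space of columns $f$ in Problem I. Its norm is
$$
\|f\|_n^2=\int f^*M_nf\,dm,\qquad M_n(\zeta)=\mathrm{Id}+e^{\lambda n}\one_E(\zeta)\,\sigma^*\sigma.
$$
Let $\Phi_n(z)$ be the matrix whose columns are the values at $z$ of an orthonormal basis of $\mathcal A_n$, and put $H_n=\Phi_n\Phi_n^*$. For a complex row $\ell$ and column $v$, and for large $n$,
\begin{equation}\label{H}
|\ell H_n(z)^{1/2}|=\max_{\|f\|_n\leq1}|\ell f(z)|,\qquad|H_n(z)^{-1/2}v|=\min_{f(z)=v}\|f\|_n.
\end{equation}

\textbf{Step 1.} The first inequality in (\ref{sandwich}).

Let $\U$ be a nonprincipal ultrafilter, and let $F_\U(z)$ be the matrix over $K_\U$ represented by $H_n(z)^{1/2}$. If $\|f\|_n\leq1$, then $|f_i(z)|\leq C\sqrt n\,w_i(z)^n$. By (\ref{R2}), also $|\sigma f|\leq e^{-\lambda n/2+o(n)}$ on $E$. So $F_\U$ is well defined and satisfies (\ref{obst}).

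Testing the second formula in (\ref{H}) with $f(\zeta)=(\zeta/z)^ke_i^T$, $k\in nJ_i$, shows that $F_\U(z)$ is invertible and that
\begin{equation}\label{inv}
|F_\U(z)^{-1}e_i^T|_0\leq e^{\lambda/2}/w_i(z).
\end{equation}
By (\ref{shift}) and (\ref{H}), for each $\eta>0$ we have
\begin{equation}\label{equi}
e^{-2\eta n}H_n(z)\leq H_n(z')\leq e^{2\eta n}H_n(z)
\end{equation}
whenever $z'/z$ is close enough to $1$ and $n\geq n_0$. This gives condition a) of Definition \ref{sub}.

Let $(\omega_n)$ represent a nonzero row $\omega$. By the Cauchy--Binet formula,
$$
\tfrac1n\log|\omega_n(H_n^{1/2})^{(k)}|=\tfrac1n\log|\omega_n\Phi_n^{(k)}|,
$$
and the right side is subharmonic. Along $\U$ these functions converge to $\log|\omega F_\U^{(k)}|_0$, locally uniformly by (\ref{equi}). This gives condition b). Therefore
$$
\lim_\U U_n^J(z)=\log|e_1F_\U(z)|_0\leq V^J(z)
$$
for every $\U$, which proves the first inequality.

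\medskip
In the remaining steps, $\mathcal A_n$, $H_n$ and $F_\U$ refer to the larger intervals $J'$.

\medskip
\textbf{Step 2.} A holomorphic description of $H_n^{-1}$ off the circle.

We use the analogue of functions of the second kind. Let $\mathcal A_n^-=\{p\in\mathcal A_n:\zeta p(\zeta)\in\mathcal A_n\}$. Let $\mathcal B_n$ be the Hilbert space of square integrable rows $\psi$ on $\mathbb S^1$ with $\int\psi p\,dm=0$ for all $p\in\mathcal A_n^-$, normed by $\|\psi\|_*^2=\int\psi M_n^{-1}\psi^*dm$. Put $Z(z)=\diag(z^{k_1},\dots,z^{k_r})$, where $k_i$ is the least integer in $nJ_i'$, and
$$
g_\psi(z)=\int\frac{\psi(\zeta)Z(\zeta)Z(z)^{-1}}{\zeta-z}\,dm(\zeta),\qquad z\in\C^*\setminus\mathbb S^1.
$$
For $f\in\mathcal A_n$, the function $\zeta\mapsto(f(\zeta)-Z(\zeta)Z(z)^{-1}f(z))/(\zeta-z)$ belongs to $\mathcal A_n^-$. Hence
\begin{equation}\label{cauchy}
g_\psi(z)f(z)=\int\frac{\psi(\zeta)f(\zeta)}{\zeta-z}\,dm(\zeta),\qquad\psi\in\mathcal B_n.
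\end{equation}

Let $f$ be the minimizer in (\ref{H}) with $f(z)=v$. It is orthogonal to $(\zeta-z)\mathcal A_n^-$, so $\psi=(\zeta-z)f^*M_n$ belongs to $\mathcal B_n$. For this $\psi$ we have $\|\psi\|_*\leq(1+|z|)\|f\|_n$ and $g_\psi(z)v=\|f\|_n^2$. Together with the Cauchy--Schwarz inequality in (\ref{cauchy}), this yields
\begin{equation}\label{dual}
\frac{|H_n(z)^{-1/2}v|}{1+|z|}\leq\sup_{\|\psi\|_*\leq1}|g_\psi(z)v|\leq\frac{|H_n(z)^{-1/2}v|}{\dist(z,\mathbb S^1)}.
\end{equation}

\textbf{Step 3.} Crossing the circle.

Fix $z_0\in\C^*$. If $z_0\notin\mathbb S^1$, put $M_n^0=0$ and $\Gamma=\emptyset$. If $z_0\in\mathbb S^1$, put $M_n^0=M_n(z_0)$, and let $\Gamma$ be an open arc about $z_0$ on which $M_n\leq M_n^0$ for all $n$. Such an arc exists because $E$ is closed. Let $R(z)$ be the matrix over $K_\U$ represented by
$$
R_n(z)=\big(H_n(z)^{-1}+M_n^0\big)^{1/2}.
$$
We claim that $R^T$ is subharmonic in a small disc $\Omega$ about $z_0$. Condition a) follows from (\ref{equi}).

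For condition b), put $c_\psi(z)=\int_\Gamma\psi(\zeta)(\zeta-z)^{-1}dm(\zeta)$. Since $(Z(\zeta)Z(z)^{-1}-\mathrm{Id})/(\zeta-z)$ has no pole at $\zeta=z$, the difference $g_\psi-c_\psi$ extends holomorphically to $\Omega$. It is bounded there by $e^{Cn}\|\psi\|_*$. By the choice of $\Gamma$,
\begin{equation}\label{jump}
|c_\psi(z)v|\leq\|\psi\|_*\,(v^*M_n^0v)^{1/2}/\dist(z,\mathbb S^1).
\end{equation}
Define linear maps $\Psi_n(z):\C^r\to\mathcal B_n^*\oplus\C^r$, holomorphic in $z\in\Omega$, by
$$
\Psi_n(z)v=\Big(\psi\mapsto(g_\psi-c_\psi)(z)v,\ \ (M_n^0)^{1/2}v\Big).
$$
By (\ref{dual}) and (\ref{jump}), on each compact subset of $\Omega\setminus\mathbb S^1$ we have
$$
C^{-1}R_n^2\leq\Psi_n^*\Psi_n\leq CR_n^2,
$$
with $C$ independent of $n$. The same holds for $k$-th exterior powers, with $C^k$ in place of $C$.

Let $(\omega_n)$ represent a nonzero column $\omega$. The functions $\frac1n\log|\Psi_n^{(k)}\omega_n|$ are subharmonic in $\Omega$. Along $\U$ they converge to the continuous function $\log|R^{(k)}\omega|_0$, locally uniformly in $\Omega\setminus\mathbb S^1$. This proves the claim if $z_0\notin\mathbb S^1$. If $z_0\in\mathbb S^1$, then $\mathrm{Id}\leq\Psi_n^*\Psi_n\leq e^{Cn}\mathrm{Id}$ throughout $\Omega$. The functions are then uniformly bounded along $\U$, so they converge in $L^1(\Omega)$. Their continuous limit is again subharmonic.

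\medskip
\textbf{Step 4.} The maximum principle.

Let $F$, over a field $K$, be a competitor in Problem II for the smaller intervals $J$. By (F2) and Lemma \ref{base}, we may regard $F$, $F_\U$ and $R$ as matrices over one field without losing subharmonicity. Put
$$
u(z)=\log|F_\U(z)^{-1}F(z)|_0.
$$
This function is continuous by Lemma \ref{prod}. Let $w_i'$ be the weights associated with $J'$. By (\ref{obst}) and (\ref{inv}),
$$
u\leq\lambda/2+\max_i\log(w_i/w_i').
$$
Since $J_i\subset\inte J_i'$, the right side tends to $-\infty$ at $0$ and at $\infty$. Thus $\{u>0\}$ is relatively compact in $\C^*$.

Suppose that $u(z_0)>0$, and take $R$ as in Step 3. We claim that $u=\log|RF|_0$ near $z_0$. If $z_0\notin\mathbb S^1$, then $R=F_\U^{-1}$ and there is nothing to prove. If $z_0\in\mathbb S^1$, then $R_n^2=\sum_{j=1}^3X_j^*X_j$, where
$$
X_1=H_n^{-1/2},\qquad X_2=\mathrm{Id},\qquad X_3=e^{\lambda n/2}\one_E(z_0)\,\sigma.
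$$
The matrices $A_j=X_jR_n^{-1}$ are contractions, and they satisfy $X_j=A_jR_n$ and $R_n=\sum_jA_j^*X_j$. These identities pass to $K_\U$, where the sequences $A_j$ and $A_j^*$ represent matrices of norm at most $1$. Multiplying them on the right by $F$, we obtain
$$
|RF|_0=\max\big\{e^u,\ |F|_0,\ e^{\lambda/2}\one_E(z_0)|\sigma F|_0\big\}.
$$
The last two terms are continuous, and by (\ref{obst}) they are at most $1$ at $z_0$. This proves the claim.

By Step 3 and Lemma \ref{prod}, $u$ is subharmonic on $\{u>0\}$. The maximum principle shows that this set is empty. Hence
$$
\log|e_1F(z)|_0\leq\log|e_1F_\U(z)|_0+u(z)\leq\lim_\U U_n^{J'}(z).
$$
Since $F$ and $\U$ are arbitrary, the second inequality in (\ref{sandwich}) follows.
\end{proof}

\noindent\textbf{Remark.} On the circle $V^J\leq0$, by (\ref{obst}). Inserting (\ref{sandwich}) between the two halves of Step 2 in the proof of Theorem \ref{main} gives the following description of the symbol. For $\xi\in\inte P$, the value $h(x,\xi)$ is the supremum of the $\lambda>0$ such that, for every $\rho>0$, there are disjoint intervals $J_1,\dots,J_r\subset\inte P$ with $J_1\subset(\xi-\rho,\xi+\rho)$ and $V^J(e^{ix})=0$.

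\section{Behavior near the boundary of $E$}\label{bdry}

In this section $d$ is arbitrary. We take $x_0=0$ and regard functions and sets on $\T^d$ as periodic ones on $\R^d$. We write $y=y_1v+y'$ with $y'\perp v$. The hypothesis on $\partial E$ is used in the following form: for fixed $\ve,R>0$ and all small $t>0$,
\begin{equation}\label{flat}
\{y_1\leq-\ve t,\ |y|\leq Rt\}\subset E,\qquad\{y_1\geq\ve t,\ |y|\leq Rt\}\cap E=\emptyset.
\end{equation}
Note that $0<\kappa<\infty$, because $P$ is bounded and $\xi\in\inte P$.

\subsection{Proof of Theorem \ref{CH}}

\begin{proof}
\textbf{Step 1.} If $\mu>2\pi/\kappa$, then $S_n(\mu t)$ vanishes at $(tv,\xi)$ for all small $t$.

Since $P$ is closed, we can choose $\ve>0$ so that $\Sigma=\{s\in\R:\dist(\xi+sv,P)>\ve\}$ satisfies
\begin{equation}\label{choice}
\frac\mu{2\pi}\int_\Sigma\frac{ds}{s^2}>1+\ve.
\end{equation}
Put $R=\mu/\ve$, and fix $t$ so small that (\ref{flat}) holds with $R+2$ in place of $R$. Put $\tau=\ve^2/(\mu t)$, so that $\ve^2/\tau=\tau(Rt)^2=\mu t$.

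Suppose that $S_n(\mu t)$ does not vanish at $(tv,\xi)$. Apply Lemma \ref{crit} i), taking as window the normalized periodization of $e^{-n\tau|y|^2/2}$. With the resulting $f_n$, $x_n\to tv$ and $k_n/n\to\xi$, define the entire functions
$$
G_n(s)=\int_{\R^d}f_n(y)\exp\Big(-i(k_n+nsv)\cdot(y-x_n)-\frac{n\tau}2|y-x_n|^2\Big)dy.
$$
Then $|G_n(0)|\geq e^{-o(n)}$. Since $|f_n|\leq Cn^{d/2}$, we have
\begin{equation}\label{upper}
\tfrac1n\log|G_n(s)|\leq(\im s)^2/(2\tau)+o(1).
\end{equation}
Expanding $f_n$ in its Fourier series and evaluating the Gaussian integrals gives $|G_n|\leq e^{-n\mu t/2+o(n)}$, uniformly on $\Sigma$.

Write $G_n=G_n^-+G_n^+$, where $G_n^-$ is the integral over $\{y_1\leq-\ve t\}$. By (\ref{flat}), for large $n$ every point of that half-space lies in $E$ or at distance more than $Rt$ from $x_n$. Therefore
\begin{equation}\label{minus}
\tfrac1n\log|G_n^-(s)|\leq-\mu t/2+Rt|\im s|+o(1),\qquad|\im s|\leq\tau Rt/2.
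\end{equation}
The function $G_n^+(s)e^{-ins(x_n\cdot v+\ve t)}$ is bounded by $e^{o(n)}$ in the lower half-plane, and by $e^{-n\mu t/2+o(n)}$ on $\Sigma$. For $\im s<0$ and $|s|\leq1$, the two-constants theorem gives
$$
\tfrac1n\log|G_n^+(s)|\leq t|\im s|\Big(1+\ve-\frac\mu{2\pi}\int_\Sigma\frac{ds'}{|s-s'|^2}\Big)+o(1).
$$
By (\ref{choice}) and (\ref{minus}), there is $c>0$ such that $\frac1n\log|G_n(s)|\leq-c|\im s|+o(1)$ on a small lower half-disc about $0$. On the upper half-disc we use (\ref{upper}). The sub-mean value inequality on $|s|=\rho$ then gives
$$
\tfrac1n\log|G_n(0)|\leq-\frac{c\rho}\pi+\frac{\rho^2}{4\tau}+o(1).
$$
For small $\rho$ this contradicts $|G_n(0)|\geq e^{-o(n)}$.

\medskip
\textbf{Step 2.} If $0<\mu<2\pi/\kappa$, then $1-S_n(\mu t)$ vanishes at $(tv,\xi)$ for all small $t$.

Take $\mu<\mu'<2\pi/\kappa$. The closed set $\Sigma_0=\{s:\xi+sv\notin\inte P\}$ misses $0$, and by hypothesis $\int_{\Sigma_0}s^{-2}ds=\kappa$. The function $\frac{\mu'}2(1+s^{-2})\one_{\Sigma_0}$ is bounded and upper semicontinuous on the circle $\R\cup\{\infty\}$. Approximate it strictly from above, in $L^1(ds/(1+s^2))$, by a real trigonometric polynomial in $\arg\frac{s-i}{s+i}$, and multiply the result by $s^2/(1+s^2)$. This gives a rational function $\varphi$, with poles only at $\pm i$, such that
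$$
\varphi\geq0\text{ on }\R,\qquad\varphi(0)=0,\qquad\varphi>\frac{\mu'}2\text{ on }\Sigma_0\cup\{\infty\},\qquad\beta:=\frac1\pi\int_\R\frac{\varphi(s)}{s^2}\,ds<1.
$$
Write $\varphi=\re\Theta$ on $\R$, where $\Theta$ is a polynomial in $1/(s-i)$ and $\Theta(0)=0$. By the Poisson formula, $\re\Theta\geq0$ in the lower half-plane and $\Theta'(0)=i\beta$.

By compactness we can choose $0<\ve<(1-\beta)/3$ such that $\varphi(s)\geq\mu'/2$ whenever $\dist(\xi+sv,\R^d\setminus P)\leq2\ve$. Put $a=\ve^2/(2\mu')$, $A=\mu'/(2\ve^2)$ and
$$
Q(\zeta)=\Theta(\zeta_1)+a\zeta_1^2+A|\zeta'|^2,\qquad\zeta\in\R^d.
$$
Define unit vectors $\phi_n$ by $\widehat\phi_n(k)=c_ne^{-ntQ(k/n)}$ with $c_n>0$. Since $Q(0)=0$, we have $c_n\leq1$.

As $\re Q(\zeta)\geq\min(a,A)|\zeta|^2$, the rescaled frequencies of $\phi_n$ concentrate at $0$. For fixed $l\in\Z^d$, the ratio $\widehat\phi_n(k-l)/\widehat\phi_n(k)$ tends to $e^{i\beta t\,l\cdot v}$ as $n\to\infty$ and $k/n\to0$. Hence $\int e^{il\cdot y}|\phi_n|^2dm\to e^{i\beta t\,l\cdot v}$. Thus $\phi_n$ is a packet at $(\beta tv,0)$, and $g=\phi_n(\cdot+\beta tv)$ is a window. We check the hypothesis of Lemma \ref{crit} ii) for
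$$
|x-tv|<\ve t,\qquad|k/n-\xi|<\ve.
$$

Let $j/n\notin P$ and $\zeta=(j-k)/n$. Then either $|\zeta'|\geq\ve$, or $\xi+\zeta_1v$ lies within $2\ve$ of $j/n$. In both cases $\re Q(\zeta)\geq\mu'/2$. Summing over $j$ gives
$$
\|(1-\Pi_n)g_{x,k}\|\leq e^{-n\mu't/2+o(n)}.
$$

For the estimate on $E$ we use Poisson summation:
$$
\phi_n(y)=c_nn^d\sum_{l\in\Z^d}\psi_n(y+2\pi l),\qquad\psi_n(y)=\int_{\R^d}e^{in\zeta\cdot y-ntQ(\zeta)}d\zeta.
$$
The integral in $\zeta'$ is Gaussian. In $\zeta_1$ we move the contour to $\im\zeta_1=y_1/(2at)$ if $y_1\leq0$. If $y_1>0$, we use the better of the lines $\im\zeta_1=0$ and $\im\zeta_1=1/2$. We obtain $|\psi_n(y)|\leq C_te^{-nt\,\Xi(y/t)}$, where
$$
\Xi(y)=\frac{|y'|^2}{4A}+\frac{\min(y_1,0)^2}{4a}+\max\Big(\frac{y_1}2-C,\,0\Big)
$$
and $C$ does not depend on $t$. The function $\Xi$ grows at least linearly. For some $R$ independent of $t$, it is at least $\mu'/2$ outside $B=\{y_1>-\ve,\ |y|<R\}$.

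If $y-x+\beta tv\in tB$, then $y_1\geq(1-\beta-2\ve)t\geq\ve t$ and $|y|\leq(R+2)t$. For small $t$, (\ref{flat}) then gives $y\notin E$. So for $y\in E$, every term in the Poisson sum for $\phi_n(y-x+\beta tv)$ has $\Xi\geq\mu'/2$. Consequently
$$
\|g_{x,k}\|_E\leq e^{-n\mu't/2+o(n)},
$$
and Lemma \ref{crit} ii) applies.

\medskip
\textbf{Step 3.} Conclusion.

Choose $0<\mu_-<2\pi/\kappa<\mu_+$ with $\mu_+-\mu_-\leq\eta$. Let $t$ be small and let $f_n$ be a packet at $(tv,\xi)$. By Steps 1 and 2, the spectral measure of $L_n$ in the state $f_n$ gives mass $1-o(1)$ to $[\mu_-t,\mu_+t]$. Since $\sup_n\|L_n\|<\infty$, the first assertion of the theorem follows.

In the setting of Theorem \ref{main}, (\ref{norm}) and Lemma \ref{calc} also give $\|L_nf_n-h(tv,\xi)f_n\|\to0$. Hence $h(tv,\xi)/t\to2\pi/\kappa$. Evaluating $\kappa=\int_{\R\setminus P}(s-\xi)^{-2}ds$ yields (\ref{slope}).
\end{proof}

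\end{document}
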